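\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\mathcal O}
\newcommand{\N}{\mathbf N}
\newcommand{\e}{\mathbf e}
\newcommand{\co}{\mathbf{co}\,}

\title{\LARGE \bf Sharp Safety Conditions for Dissipative Avoidance Feedback Among Nonsmooth Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when damping alone keeps a second-order robot away from obstacles that are not smooth. Dissipative Avoidance Feedback (DAF) damps the velocity along the bearing of the closest obstacle, with a gain $\gamma(d)$ that diverges as the clearance $d$ vanishes. We consider gains that are regular in a mild sense and at least as singular as $1/d$. For a point robot in dimension $n\ge3$, we prove that DAF is safe in every bounded static $\mathcal C^{1,\alpha}$ workspace if and only if $\int_0\gamma^{1/2+\alpha}=\infty$. The usual gain $1/d$ is therefore safe exactly when $\alpha\ge1/2$. In the plane, Lipschitz boundaries suffice. A positive safety margin removes the need for boundary regularity: among arbitrary closed static obstacles in 2D or 3D, DAF is safe for almost every margin. More generally, a fully actuated robot of unknown inertia, in a bounded region with smoothly moving obstacles, can reach its margin only where it is pinched from opposing sides. Finally, we characterize the gains, and the monotone time-to-contact laws, that are safe for all closed static obstacle sets. All results assume exact measurements and unbounded actuation.
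\end{abstract}

\section{Introduction}
A mobile robot must avoid obstacles that it perceives only locally. Artificial potential fields \cite{khatib} and navigation functions \cite{rimon} achieve this by reshaping the potential energy, and sensor-based laws such as \cite{arslan19} do so for velocity-controlled robots. Inertia makes the task harder. Reference governors \cite{arslan17} and control barrier functions \cite{ames}, including nonsmooth versions \cite{glotfelter,bubble}, accommodate general geometries. They use a model of the robot and typically certify a subset of the initial velocities.

Smaili, Tang, Berkane and Hamel \cite{daf} proposed to leave the potential unchanged and to place the avoidance term in the dissipation function. Their Dissipative Avoidance Feedback (DAF) preserves the nominal Lyapunov function, accepts any initial velocity, and does not resist motion along a wall. Near an obstacle, it is proportional to the divergent flow $\dot d/d$, where $d$ is the clearance. Up to sign, this is the inverse of the time-to-contact \cite{lee}, a signal also used for landing \cite{herisse} and in formation control \cite{tang}. The safety proof in \cite{daf} differentiates $d$ twice, so it needs a unique closest point and a bounded Hessian. Similar hypotheses appear in the later damping design \cite{sawant}. They already exclude a room with a corner. In \cite{daf}, a successful simulation among nonsmooth obstacles is taken as evidence that smoothness is only sufficient. To our knowledge, what is necessary has not been determined.

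The aim of this work is to find the conditions that dissipation actually requires. We obtain three results, for gains $\gamma$ in a class that contains $kd^{-a}$ for all $a\ge1$. The first concerns a point robot with no margin, the case in which the divergent flow can be measured without knowing the scale of the scene. In dimension at least three, safety in all bounded static $\mathcal C^{1,\alpha}$ workspaces is equivalent to the divergence of $\int_0\gamma^{1/2+\alpha}$. In particular, the gain of \cite{daf} can let the robot hit a continuously differentiable wall at nonzero speed. This cannot happen in the plane. The second result shows that, with a positive margin, roughness is harmless and the only obstruction is a pinch between opposing obstacles. It covers fully actuated Euler--Lagrange robots of unknown inertia and smoothly moving obstacles. The third result identifies the laws that are safe for every closed static obstacle set. For a monotone law driven by the time-to-contact of the closest point, an exponential response suffices and no polynomial response does.

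The exponent $1/2$ is known in two related problems. G\'erard-Varet and Hillairet \cite{gvh} found it for a body with a $\mathcal C^{1,\alpha}$ tip falling in a planar viscous fluid. There, roughness weakens the drag in a head-on approach. Here the drag is fixed, and the collision is caused by tangential motion. The same exponent is critical for the Levi-Civita connection of $\mathcal C^{1,\alpha}$ isometric embeddings \cite{dli}. Our safety estimate adapts Young's subdivision argument \cite{young} and uses a quadratic cancellation in the spirit of \cite{cds}. Our counterexample borrows the idea of steering with sinusoids \cite{murray}.

Section \ref{sec:notation} collects notation and two known results, and Section \ref{sec:problem} defines the closed loop. Section \ref{sec:main} states the theorems. Section \ref{sec:examples} works out two examples, and Section \ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

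\section{Notation and Preliminaries}\label{sec:notation}
Throughout, $n\ge2$ and $\e_1,\dots,\e_n$ is the canonical basis of $\R^n$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf{co}$ for the convex hull, $|J|$ for the length of an interval, and $x_\pm:=\max(\pm x,0)$. The positive constants $C,c$ may change from line to line.

For a nonempty closed set $\Ob\subset\R^n$, let $d_\Ob(p)$ be the distance from $p$ to $\Ob$. The set of \emph{bearings} at $p\notin\Ob$ is
\begin{equation*}
\N(p):=\Big\{\frac{p-y}{\|p-y\|}:y\in\Ob,\ \|p-y\|=d_\Ob(p)\Big\}.
\end{equation*}
A number $r>0$ is a \emph{critical value} of $d_\Ob$ if $0\in\co\N(p)$ for some $p$ with $d_\Ob(p)=r$. The next result is due to Fu \cite{fu}; see \cite[Theorem 5.3]{rz} for closed sets.

\begin{lemma}\label{lem:fu}
If $n\in\{2,3\}$, the critical values of $d_\Ob$ form a set of Lebesgue measure zero.
\end{lemma}

A \emph{workspace of regularity $\alpha\in(0,1]$} is a bounded domain $\mathcal X$ with $\mathcal C^{1,\alpha}$ boundary. Its unit normal is then $\alpha$-H\"older. \emph{Regularity $0$} means a bounded domain that lies locally above a Lipschitz graph. In both cases the obstacle set is $\Ob=\R^n\setminus\mathcal X$. We construct such workspaces with Whitney's extension \cite[Chap.~VI, Sec.~2]{stein}.

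\begin{lemma}\label{lem:whitney}
Let $E\subset\R^k$ be compact and $0\le\alpha<1$. Let $P_a$, $a\in E$, be affine functions such that, for some $L$ and all $a\ne b$,
\begin{align*}
\|\nabla P_a-\nabla P_b\|&\le L\|a-b\|^\alpha,\\
|P_a(a)-P_b(a)|&\le L\|a-b\|^{1+\alpha}.
\end{align*}
There is a compactly supported function $f$, of class $\mathcal C^{1,\alpha}$ if $\alpha>0$ and Lipschitz if $\alpha=0$, with the following property. Whenever $d_E(x)\le c$, the value $f(x)$ is a convex combination of values $P_a(x)$ with $\|a-x\|\le Cd_E(x)$. Here $c,C$ depend only on $k$.
\end{lemma}

Off $E$, the extension is $\sum_i\phi_iP_{a_i}$ for a Whitney partition of unity $(\phi_i)$. The case $\alpha=0$ follows from the same formula. Indeed, near $E$ the gradient is $\sum_i\phi_i\nabla P_{a_i}+\sum_i(P_{a_i}-P_a)\nabla\phi_i$, with $a$ a closest point of $E$, and this is bounded. Moreover, $|f(x)-f(b)|\le C\|x-b\|$ for all $b\in E$.

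\section{Problem Formulation}\label{sec:problem}
Consider a robot with dynamics $\dot p=v$, $\dot v=u$ in $\R^n$, and a nonempty closed obstacle set $\Ob$. The \emph{margin} $r\ge0$ is the sum of the robot's radius and a safety distance. The clearance is $d(p):=d_\Ob(p)-r$, and the DAF law is
\begin{equation}\label{eq:daf}
u=F(t,p,v)-\gamma(d(p))\,\eta\eta^\top v,\qquad \eta\in\N(p).
\end{equation}

\begin{assumption}[Nominal input]\label{as:F}
The map $F$ is continuous and $\|F(t,p,v)\|\le C(1+\|p\|+\|v\|)$.
\end{assumption}

This includes the term $F=-k_1(p-p_d)-k_2v$ used in \cite{daf}, plus any bounded continuous disturbance.

\begin{assumption}[Singular gain]\label{as:gain}
The gain $\gamma:(0,\infty)\to[0,\infty)$ is $\mathcal C^1$ and tends to $\infty$ at $0$. For some $z_0,c_\gamma>0$, it satisfies $\gamma\ge1$ and $-c_\gamma\gamma^2\le\gamma'\le0$ on $(0,z_0]$.
\end{assumption}

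A gain equal to $kz^{-a}$ near zero satisfies Assumption \ref{as:gain} exactly when $a\ge1$, and \cite{daf} takes $a=1$. The assumption implies $\gamma(z)\ge1/(c_\gamma z)$ on $(0,z_0]$. Hence $\Gamma(z):=\int_z^{z_0}\gamma$ maps $(0,z_0]$ bijectively onto $[0,\infty)$. The function $G:=\gamma\circ\Gamma^{-1}$ satisfies
\begin{equation}\label{eq:G}
0\le(\log G)'\le c_\gamma,\quad \int_0^{z_0}\!\gamma^{\frac12+\alpha}=\int_0^\infty\! G^{\alpha-\frac12}.
\end{equation}

Since the bearing need not be unique, we study the inclusion
\begin{equation}\label{eq:loop}
\dot p=v,\quad \dot v\in F-\gamma(d)\,\co\{\eta\eta^\top v:\eta\in\N(p)\}
\end{equation}
on the set $\{d>0\}$. Its right-hand side is upper semicontinuous with compact convex values, so absolutely continuous solutions exist from every initial state \cite[Sec.~7]{filippov}. They include the Filippov solutions of every tie-breaking rule. The other laws below are convexified in the same way.

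The closed loop is \emph{safe} if every maximal solution is defined, with $d>0$, for all $t\ge0$. A maximal solution defined on $[0,T)$ with $T<\infty$ is said to \emph{collide}. Along a solution, we set
\begin{equation*}
w:=\Gamma(d),\qquad \lambda:=\dot w=-\gamma(d)\dot d.
\end{equation*}

\begin{lemma}\label{lem:basic}
Let Assumptions \ref{as:F} and \ref{as:gain} hold. Along a solution of \eqref{eq:loop}, for almost every $t$, one has $\eta^\top v=\dot d$ for all $\eta\in\N(p)$, and
\begin{equation}\label{eq:basic}
\dot v=F+\lambda\xi\quad\text{for some }\xi\in\co\N(p).
\end{equation}
If the solution collides at time $T$, then $v$ and $F$ are bounded, $\int_0^T\gamma\dot d^2\,dt<\infty$, $p$ converges, $d\to0$ and $w\to\infty$.
\end{lemma}
\begin{proof}
The function $d(p(\cdot))$ is locally Lipschitz. Let it be differentiable at $t$, and let $y$ be a closest point to $p(t)$. The function $\|p(\cdot)-y\|-d_\Ob(p(\cdot))$ is minimal at $t$, so $\eta^\top v=\dot d$. This gives \eqref{eq:basic} and
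\begin{equation*}
\tfrac{d}{dt}\tfrac12\|v\|^2=F^\top v-\gamma\dot d^2 .
\end{equation*}
Gronwall's lemma yields the bounds, and thus the convergence of $p$. If the limit of $d$ were positive, $\dot v$ would be bounded and the solution could be extended.
\end{proof}

Thus $w$ records the net impulse delivered by the avoidance term. The problem is to decide when this impulse can become infinite in finite time.

\section{Safety of Dissipative Avoidance Feedback}\label{sec:main}
We begin with $r=0$. In this case the bearing and the ratio $\dot d/d$ are unchanged when the scene and the motion are rescaled together, which makes them accessible to monocular vision. The following is our main result.

\begin{theorem}\label{thm:main}
Let $r=0$ and $\alpha\in[0,1]$, and let Assumptions \ref{as:F} and \ref{as:gain} hold. Consider the condition
\begin{equation}\label{eq:test}
\int_0^{z_0}\gamma(z)^{\frac12+\alpha}\,dz=\infty .
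\end{equation}
\begin{enumerate}
\item If \eqref{eq:test} holds, then \eqref{eq:loop} is safe in every workspace of regularity $\alpha$.
\item Suppose that \eqref{eq:test} fails, $n\ge3$, and $F$ is time-invariant and locally Lipschitz. For every $V_0>0$, there is a workspace of regularity $\alpha$ in which a solution collides. Before the collision, its closest point is unique and its speed stays in $[V_0/2,2V_0]$.
\item If $n=2$, then \eqref{eq:loop} is safe in every workspace of regularity $0$.
\item If $\eta^\top v$ is replaced by $\min(\eta^\top v,0)$ in \eqref{eq:daf}, the closed loop is safe in every workspace of regularity $0$, in any dimension.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:safe} and \ref{app:crash}.
\end{proof}

Condition \eqref{eq:test} interpolates between two balance laws. Energy excludes a collision when $\int_0\gamma^{1/2}=\infty$, whatever the geometry. Momentum excludes it when $\int_0\gamma=\infty$ and the wall is flat.

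The intermediate exponent has the following informal explanation. A ripple of wavelength $h$ and slope $h^\alpha$ calls for a normal force of order $h^{\alpha-1}$. It can be followed with bounded power loss if $h^{\alpha-1}=\sqrt\gamma$. DAF pulls on a receding robot just as it pushes on an approaching one. If the normal also rocks sideways, the pushes and pulls turn the heading by $h^{2\alpha}$ per wavelength. The wall can thus steer the robot through turns of length $\ell=h^{1-2\alpha}$. Banking each turn by $\ell^\alpha$ leaves a net impulse of order $\ell^\alpha$. On average, $\dot w\approx\ell^{\alpha-1}$, that is, $\dot d\approx-\gamma^{-1/2-\alpha}$. The mechanism needs a sideways direction and a pulling force, which accounts for Items 3) and 4).

We now turn to positive margins, where a more general model can be treated. Consider a fully actuated robot with configuration $q\in\R^n$ and dynamics
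\begin{equation}\label{eq:EL}
\dot q=v,\quad M(q)\dot v+C_M(q,v)v=F(t,q,v)+u .
\end{equation}
The inertia $M$ is $\mathcal C^1$, symmetric and positive definite, and $C_M$ is its Coriolis matrix. The clearance is $d(t,q):=\min_{a\in\mathcal A}d_a(t,q)$, and the minimizing indices are called \emph{active}.

\begin{assumption}[Positive margin]\label{as:margin}
The set $\mathcal A$ is a compact metric space and $d_a(t,q)$ is continuous in $(a,t,q)$. For some $r>0$, its first and second derivatives in $(t,q)$ exist and are continuous in $(a,t,q)$ on $\{d_a>-r\}$.
\end{assumption}

The main example is $d_{(x,y)}=\|\Phi(q,x)-Y(t,y)\|-r$. Here $x$ and $y$ range over arbitrary compact sets that label the points of the robot and of the obstacles, and the $\mathcal C^2$ maps $\Phi$ and $Y$ give their positions. Smoothness is required of the motions and not of the shapes. With $\nabla$ the gradient in $q$, the DAF law reads
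\begin{equation}\label{eq:ELlaw}
u=-\gamma(d)\,(\partial_td_a+\nabla d_a^\top v)\,\nabla d_a,\qquad a\text{ active}.
\end{equation}
The middle factor is the range rate. Neither $M$ nor a bound on $F$ or on the obstacle motion is used. We call $(t,q)$ a \emph{pinch} if
\begin{equation*}
d(t,q)=0\quad\text{and}\quad 0\in\co\{\nabla d_a(t,q):a\text{ active}\}.
\end{equation*}

\begin{theorem}\label{thm:margin}
Let Assumptions \ref{as:F} and \ref{as:gain} hold.
\begin{enumerate}
\item Under Assumption \ref{as:margin}, suppose that a maximal solution of \eqref{eq:EL}--\eqref{eq:ELlaw} ends at $T<\infty$ with $q$ bounded. Then $(t,q(t))$ accumulates at a pinch as $t\to T$. In particular, the closed loop is safe if the free configurations stay in a bounded set and there is no pinch.
\item For any nonempty closed $\Ob\subset\R^n$, the system \eqref{eq:loop} is safe whenever $r>0$ is not a critical value of $d_\Ob$.
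\item If $n\in\{2,3\}$, then for any nonempty closed $\Ob$ the system \eqref{eq:loop} is safe for almost every $r>0$. If $\Ob$ is also semialgebraic, at most finitely many margins are excluded.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:margin}.
\end{proof}

Under the hypotheses of \cite{daf}, the closest point at distance $r$ is unique, so $r$ is not critical. Item 2) therefore contains the safety statement of \cite{daf}. Item 3) extends it to fixed polyhedral meshes and finite point clouds, for all but finitely many margins. For a noncritical margin, safety does not require shrinking the parameters when several closest points are detected, as is done in \cite[Algorithm 1]{daf}.

It remains to ask which laws need no geometric condition at all. Besides \eqref{eq:daf}, we consider the time-to-contact laws
\begin{equation}\label{eq:tau}
u=F+\varphi\big(-\eta^\top v/d\big)\,\eta,\qquad\eta\in\N(p),
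\end{equation}
for the double integrator, where $\varphi:\R\to\R$ is continuous and nondecreasing with $\varphi(0)=0$. A linear $\varphi$ gives \eqref{eq:daf} with $\gamma(z)=k/z$. A law is \emph{universally safe} if it is safe for every nonempty closed $\Ob$ and every $F$ satisfying Assumption \ref{as:F}.

\begin{theorem}\label{thm:universal}
The following hold in every dimension $n\ge2$.
\begin{enumerate}
\item Let $r\ge0$ and let Assumption \ref{as:gain} hold. The law \eqref{eq:daf} is universally safe if and only if $\int_0^{z_0}\sqrt\gamma=\infty$.
\item Let $r=0$. The law \eqref{eq:tau} is universally safe if and only if
\begin{equation}\label{eq:log}
\int_1^\infty\frac{\log(1+\varphi(x))}{x^2}\,dx=\infty .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:universal}.
\end{proof}

For example, $\varphi(x)=k\sinh x$ is universally safe. It is dissipative, needs no range measurement, and agrees with the linear law to first order at small flow.

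\section{Illustrative Examples}\label{sec:examples}
Consider first the gains equal to $kz^{-a}$ near zero, with $a\ge1$. The theorems give the following exact ranges of safety, none of which depends on $k$.
\begin{center}
\begin{tabular}{ll}
\hline
Class of environments & Safe exponents\\
\hline
$r>0$ noncritical, any closed set & all $a\ge1$\\
$r=0$, $n=2$, regularity $0$ & all $a\ge1$\\
$r=0$, $n\ge3$, regularity $\alpha$ & $a\ge2/(1+2\alpha)$\\
any $r\ge0$, any closed set & $a\ge2$\\
\hline
\end{tabular}
\end{center}

The second example shows why one may still prefer $a=1$. Let $\Ob=\{\pm b\e_2\}$ be a doorway, with $b\ge r>0$, and let $F=0$. On the axis $p=x\e_1$, set $\varrho:=\sqrt{x^2+b^2}$. Averaging the two bearings gives the solution
\begin{equation*}
\ddot x=-\gamma(\varrho-r)\,\frac{x^2}{\varrho^2}\,\dot x .
\end{equation*}
For $\gamma(z)=k/z$, the damping coefficient is at most $2k/r$, because $x^2\le(\varrho-r)(\varrho+r)$. The speed lost along a fixed segment through the doorway is thus bounded independently of $b$. For $b=r$, a fast enough robot reaches $d=0$, so the critical margins cannot be dropped from Theorem \ref{thm:margin}.

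Now take $\gamma(z)=k/z^2$ and $b=r+\delta$. Integrating the coefficient over $\sqrt\delta\le x\le2\sqrt\delta$ shows that a crossing costs a speed of at least $c\,\delta^{-1/2}$ as $\delta\to0$. The isotropic damping $-kv/d$ has the same drawback. Of these three laws, only the first coasts through arbitrarily tight doorways from a fixed initial speed.

\section{Conclusion}\label{sec:conclusion}
We have given necessary and sufficient conditions for dissipative avoidance to be safe on several classes of nonsmooth environments. Without a margin, in dimension at least three, the gain and the roughness of the wall are linked by the test \eqref{eq:test}. With a margin, pinches are the only obstruction. The results concern safety under exact sensing and unbounded actuation, and do not address convergence to the target. The counterexample in Theorem \ref{thm:main} provides one colliding trajectory. Whether such trajectories can fill a set of positive measure remains open.

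\appendix

\subsection{Proof of Theorem \ref{thm:main}, Items 1), 3) and 4)}\label{app:safe}
The key step bounds the net impulse over a time interval.

\begin{lemma}\label{lem:impulse}
Let $0<\alpha\le1/2$ and $0<h\le1$. Consider a solution of \eqref{eq:loop} on $J=[t_0,t_1]$ with $\|v\|\le V$. Suppose that
\begin{equation}\label{eq:osc}
\|\eta-\tilde\eta\|\le A\max(h,|t-\tilde t|)^\alpha
\end{equation}
for all $t,\tilde t\in J$, $\eta\in\N(p(t))$ and $\tilde\eta\in\N(p(\tilde t))$. Set $I:=\int_J\|F\|$, $K:=\int_J|\lambda|$ and
\begin{equation*}
B:=|J|+h^{-\alpha}\int_J|\dot d|+h^{1-\alpha}K .
\end{equation*}
Then, with $C_0$ depending only on $\alpha,A,V$,
\begin{equation*}
|w(t_1)-w(t_0)|\le C_0\big(1+I+B\Psi(h)\big),
\end{equation*}
where $\Psi(h):=h^{-(1-\alpha)(1-2\alpha)}$ if $\alpha<1/2$, and $\Psi(h):=1+\log(1/h)$ if $\alpha=1/2$.
\end{lemma}
\begin{proof}
Fix a measurable selection $\eta(t)\in\N(p(t))$. Extend $v,w,\eta$ outside $J$ by their endpoint values, and $F,\lambda$ by zero. For $j\ge0$, put $\rho_j:=2^jh$, $\theta_j:=A\rho_j^\alpha$ and
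\begin{equation*}
\Delta_jf(t):=f(t+\rho_j)-f(t),\quad [f]_j:=\frac1{\rho_j}\int_\R\|f\|\,dt .
\end{equation*}
Then $\|\Delta_j\eta\|\le\theta_j$. Define $R_j:=\Delta_jv-\eta\,\Delta_jw$ and
\begin{align*}
a_j&:=[R_j]_j, & b_j&:=[\eta^\top R_j]_j,\\
c_j&:=[\Delta_jw]_j, & m_j&:=[\eta^\top\Delta_jv]_j .
\end{align*}
Since $\int_\R\Delta_jw=\rho_j(w(t_1)-w(t_0))$, we have
\begin{equation}\label{eq:cj}
|w(t_1)-w(t_0)|\le c_j\le b_j+m_j .
\end{equation}

For almost every $t$ with $t,t+\rho_j\in J$, Lemma \ref{lem:basic} gives $\eta^\top\Delta_jv=\Delta_j\dot d-(\Delta_j\eta)^\top v(t+\rho_j)$. The other times at which $\Delta_jv\ne0$ have measure at most $2\rho_j$. Hence
\begin{align}
m_j&\le4V+\rho_j^{-1}\Big(2\int_J|\dot d|+V\theta_j|J|\Big)\nonumber\\
&\le C(1+B\rho_j^{\alpha-1}).\label{eq:mj}
\end{align}

Unit vectors satisfy
\begin{equation}\label{eq:quad}
\eta^\top(\tilde\eta-\eta)=-\tfrac12\|\tilde\eta-\eta\|^2 .
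\end{equation}
By \eqref{eq:basic}, $R_0(t)=\int_t^{t+h}\big(F+\lambda(s)(\xi(s)-\eta(t))\big)ds$. Applying \eqref{eq:osc} and \eqref{eq:quad} to each bearing in the convex combination $\xi(s)$ gives
\begin{equation*}
a_0\le I+\theta_0K,\qquad b_0\le I+\theta_0^2K .
\end{equation*}
Consecutive scales are related by
\begin{equation*}
R_{j+1}(t)=R_j(t)+R_j(t+\rho_j)+\Delta_j\eta(t)\,\Delta_jw(t+\rho_j).
\end{equation*}
This yields the first inequality below. For the second, multiply by $\eta(t)^\top$, write $\eta(t)=\eta(t+\rho_j)-\Delta_j\eta(t)$ in the middle term, and use \eqref{eq:quad} in the last one:
\begin{equation*}
a_{j+1}\le a_j+\theta_jc_j,\qquad b_{j+1}\le b_j+\theta_ja_j+\theta_j^2c_j .
\end{equation*}

Let $S_j:=I+\theta_0K+\sum_{i<j}\theta_ic_i$. Then $a_j\le S_j$ and $b_{j+1}\le b_j+\theta_jS_{j+1}$. Since $S_j$ is nondecreasing and $\theta_j$ grows geometrically,
\begin{equation}\label{eq:bj}
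b_j\le I+C\theta_jS_j .
\end{equation}
With \eqref{eq:cj}, this gives $S_{j+1}\le(1+C\theta_j^2)S_j+\theta_j(I+m_j)$. The sums of $\theta_i$ and $\theta_i^2$ over $\{i:\rho_i\le1\}$ are bounded independently of $h$. Using \eqref{eq:mj} and $\theta_0K\le ABh^{2\alpha-1}$, we obtain, for $\rho_j\le1$,
\begin{equation*}
S_j\le C(1+I+B\Sigma_j),\qquad\Sigma_j:=\sum_{i\le j}\rho_i^{2\alpha-1}.
\end{equation*}
By \eqref{eq:cj}, \eqref{eq:mj} and \eqref{eq:bj},
\begin{equation*}
c_j\le C\big(1+I+B(\rho_j^{\alpha-1}+\rho_j^\alpha\Sigma_j)\big).
\end{equation*}
Choose the largest $j$ with $\rho_j\le h^{1-2\alpha}$. If $\alpha<1/2$, then $\Sigma_j\le Ch^{2\alpha-1}$. If $\alpha=1/2$, then $\Sigma_j=j+1$. In both cases $\rho_j^{\alpha-1}+\rho_j^\alpha\Sigma_j\le C\Psi(h)$.
\end{proof}

For Item 1), suppose that a solution collides at $T$, and let $V$ bound its speed. By Lemma \ref{lem:basic},
\begin{equation}\label{eq:energy}
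\int_0^T\sqrt\gamma\,|\dot d|\,dt\le\int_0^T(1+\gamma\dot d^2)\,dt<\infty .
\end{equation}
Since $d\to0$, this forces $\int_0^{z_0}\sqrt\gamma<\infty$, which settles $\alpha=0$. By monotonicity it also gives $z\sqrt{\gamma(z)}\to0$ as $z\to0$. Regularity $\alpha>1/2$ implies regularity $1/2$, for which \eqref{eq:test} always holds. We may thus assume $0<\alpha\le1/2$.

Fix $W>0$, to be chosen below. For large $k$, let $J_k$ end at the first time $w=(k+1)W$ and begin at the last earlier time $w=kW$. These intervals do not overlap, so the numbers $E_k:=\int_{J_k}(1+\gamma\dot d^2)$ are summable. Set
\begin{equation*}
g_k:=G(kW),\qquad h_k:=g_k^{-1/(2-2\alpha)} .
\end{equation*}
On $J_k$, \eqref{eq:G} gives $g_k\le\gamma\le e^{c_\gamma W}g_k$. For large $k$ we also have $d\le g_k^{-1/2}=h_k^{1-\alpha}$ there.

We check \eqref{eq:osc} on $J_k$. The bearings $\eta,\tilde\eta$ are the inner normals at $y=p-d\eta$ and $\tilde y=\tilde p-\tilde d\tilde\eta$. If $L$ is the H\"older constant of the normal, then
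\begin{equation*}
\|y-\tilde y\|\le2V|t-\tilde t|+Lh_k^{1-\alpha}\|y-\tilde y\|^\alpha .
\end{equation*}
Thus $\|y-\tilde y\|\le\max\big(4V|t-\tilde t|,(2L)^{1/(1-\alpha)}h_k\big)$. So \eqref{eq:osc} holds with $h=h_k$ and with $A$ independent of $k$ and $W$.

Take $W:=2C_0+1$. On $J_k$ we have $\int\sqrt\gamma|\dot d|\le E_k$, and therefore $B\le(2+e^{c_\gamma W/2})E_k$. Also $I\le1$ for large $k$. Lemma \ref{lem:impulse} now gives $E_k\ge c/\Psi(h_k)$.

If $\alpha<1/2$, then $1/\Psi(h_k)=G(kW)^{\alpha-1/2}$. The sum of these terms diverges by \eqref{eq:G} and \eqref{eq:test}. If $\alpha=1/2$, then $\Psi(h_k)=1+\log G(kW)\le Ck$ by \eqref{eq:G}, and the sum diverges again. Either case contradicts $\sum E_k<\infty$.

For Items 3) and 4), suppose again that a solution collides. Choose coordinates in which, near the collision point, $\mathcal X$ lies above an $L$-Lipschitz graph with $L>0$. From a closest point, each direction $e-L\e_n$, with $e\perp\e_n$ a unit vector, points into $\Ob$. Hence $\eta^\top(e-L\e_n)\le0$, and all bearings at times close to $T$ satisfy
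\begin{equation}\label{eq:cone}
\e_n^\top\eta\ge\mu:=(1+L^2)^{-1/2}.
\end{equation}
In Item 4), the proof of Lemma \ref{lem:basic} shows that $\dot v=F+\lambda_+\xi$, that $v$ and $F$ are bounded, and that $w\to\infty$. Integrating $\e_n^\top\dot v$ and using \eqref{eq:cone} gives $\int^T\lambda_+<\infty$. This contradicts $w\to\infty$.

In Item 3), write $v=\|v\|\omega$ where $v\ne0$, with $\omega=(\cos\psi,\sin\psi)$. Set $\omega^\perp:=(-\sin\psi,\cos\psi)$ and $\sigma:=\dot d/\|v\|$. Times with $v=0$ can be ignored, because $\lambda$ and $\dot v$ vanish at almost all of them. From $\frac{d}{dt}\|v\|=F^\top\omega-|\lambda\sigma|$ we get $\int^T|\lambda\sigma|<\infty$.

Let $\phi$ be a primitive of the function $2\cos\psi/\mu$ saturated to $[-1,1]$. It is $2\pi$-periodic, so $Z(v):=\|v\|\phi(\psi)$ is Lipschitz, with gradient $\phi\omega+\phi'\omega^\perp$. Every bearing has the form $\eta=\sigma\omega\pm\sqrt{1-\sigma^2}\,\omega^\perp$. If $|\sigma|\le\mu/2$, then \eqref{eq:cone} forces $\pm\cos\psi\ge\mu/2$, and so $\nabla Z^\top\eta=\phi\sigma+\sqrt{1-\sigma^2}$. It follows that $|\nabla Z^\top\eta-1|\le C|\sigma|$, a bound that is trivial when $|\sigma|>\mu/2$. Therefore
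\begin{equation*}
\big|\tfrac{d}{dt}(Z(v)-w)\big|\le C(\|F\|+|\lambda\sigma|),
\end{equation*}
and $w$ is bounded, which is a contradiction.

\subsection{Proof of Theorem \ref{thm:main}, Item 2)}\label{app:crash}
Since \eqref{eq:test} fails, we have $\alpha<1/2$ and $z\sqrt{\gamma(z)}\to0$. We construct the trajectory first and then fit a wall to it. We choose $\varepsilon>0$ small, and afterwards the initial value $w_0$ of $w$ large. The constants $C,c$ do not depend on $\varepsilon$, on $w_0$, or on the index $j$ below. Primes denote derivatives with respect to arc length $s$.

\emph{Step 1: one banked turn.} The path consists of blocks $[s_j,s_{j+1}]$, with $s_0=0$. Given $w_j:=w(s_j)\ge w_0$, set
\begin{gather*}
g:=G(w_j),\quad h:=g^{-1/(2-2\alpha)},\quad m:=\lceil h^{-2\alpha}\rceil+1,\\
\ell:=mh,\quad\theta:=\varepsilon\ell^\alpha,\quad\vartheta:=\varepsilon h^\alpha,\quad s_{j+1}:=s_j+\ell .
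\end{gather*}
Then $m\ge2$ and $h^{1-2\alpha}\le\ell\le3h^{1-2\alpha}$, so $\ell$ is small when $w_0$ is large. Moreover, $\varepsilon^2\le m\vartheta^2\le3\varepsilon^2$ and $\vartheta/h=\varepsilon\sqrt g$.

With $\tau:=2\pi(s-s_j)/\ell$, define the pitch, bank and heading
\begin{gather*}
\beta:=\vartheta(1-\cos m\tau),\qquad b:=(\theta+\vartheta\sin m\tau)\sin\tau,\\
\psi:=\int_{s_j}^sb\beta' .
\end{gather*}
The functions $\sin\tau\sin m\tau$ and $\sin\tau\sin^2m\tau$ have zero mean. Hence $\beta,\beta',b,\psi$ vanish at both ends of the block. Over a subinterval of length $\delta$, the increments satisfy
\begin{align}
|\Delta\beta|+|\Delta b|&\le C\big(\theta\delta/\ell+\vartheta\min(1,\delta/h)\big),\nonumber\\
|\Delta\psi|&\le C\big(\varepsilon^2\delta/\ell+\theta\vartheta\min(1,\delta/h)\big).\label{eq:incr}
\end{align}
Here we used that $\sin\tau\sin m\tau$ has a primitive of size $C/m$.

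Put $\Lambda:=\sqrt{1+b^2\cos^2\beta}$, $\kappa:=\beta'\Lambda$ and
\begin{align*}
\omega&:=\cos\beta\,(\cos\psi\,\e_1+\sin\psi\,\e_2)+\sin\beta\,\e_n,\\
\nu&:=\Lambda^{-1}\big(\partial_\beta\omega+b\,\partial_\psi\omega\big).
\end{align*}
The vectors $\omega,\nu$ are orthonormal and $\omega'=\kappa\nu$. Furthermore,
\begin{equation}\label{eq:kappa}
\|\omega-\e_1\|\le C\varepsilon,\qquad|\kappa|+h|\kappa'|\le C\varepsilon\sqrt g .
\end{equation}
The vector $\nu$ is a smooth function of $(\beta,b,\psi)$ and equals $\e_n$ when $\beta=b=0$. Its derivative in $\psi$ is thus at most $C\theta$, and \eqref{eq:incr} gives
\begin{align}
\|\Delta\nu\|&\le C\big(\theta\delta/\ell+\vartheta\min(1,\delta/h)\big)\nonumber\\
&\le C\varepsilon\min(\delta^\alpha,\sqrt g\,\delta).\label{eq:nu}
\end{align}

Let $K(s):=\int_{s_j}^s\kappa$. We claim that
\begin{equation}\label{eq:K}
|K(s)|\le C\varepsilon,\qquad K(s_{j+1})\ge c\,\varepsilon^3\ell^\alpha .
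\end{equation}
Replacing $\Lambda$ by $\sqrt{1+\theta^2\sin^2\tau}$ changes $K$ by at most $C\vartheta\int|\beta'|\le C\varepsilon^2$. An integration by parts bounds what remains by $C\vartheta$, which proves the first inequality. For the second, symmetrize $K(s_{j+1})=m\vartheta\int_0^{2\pi}\Lambda\sin m\tau\,d\tau$ under $\tau\mapsto-\tau$. This gives
\begin{equation*}
K(s_{j+1})=2m\theta\vartheta^2\int_0^{2\pi}\frac{\cos^2\beta\,\sin^2\tau\,\sin^2m\tau}{\Lambda(\tau)+\Lambda(-\tau)}\,d\tau ,
\end{equation*}
and the integral is bounded below by a positive constant.

\emph{Step 2: the motion.} Starting from $p=0$, $Q=I_n$, $V=V_0$ and $w=w_0$, solve on successive blocks
\begin{align*}
p'&=Q\omega,\\
Q'&=V^{-2}\big(F(Q\omega)^\top-Q\omega F^\top\big)Q,\\
V'&=V^{-1}F^\top Q\omega-\gamma\sin^2\chi,\\
w'&=\gamma\sin\chi,
\end{align*}
where $F=F(p,VQ\omega)$, $\gamma=G(w)$ and $\chi:=\frac12\arcsin(2V\kappa/\gamma)$. The matrix $Q$ remains orthogonal. Define time by $ds/dt=V$, and set $v:=VQ\omega$, $d:=\Gamma^{-1}(w)$ and
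\begin{equation*}
\hat\eta:=\cos\chi\,\nu-\sin\chi\,\omega,\qquad\eta:=Q\hat\eta .
\end{equation*}
Then $d'=-\sin\chi=\eta^\top p'$. Since $V^2\kappa=\gamma V\sin\chi\cos\chi$,
\begin{equation}\label{eq:exact}
\dot v=F-\gamma V\sin^2\chi\,Q\omega+V^2\kappa\,Q\nu=F-\gamma\eta\eta^\top v .
\end{equation}

Consider a block, for as long as $\|p\|\le1$, $V\in[V_0/2,2V_0]$ and $|w-w_j|\le1$. By \eqref{eq:G}, $\gamma$ is comparable to $g$. Hence $|\chi|\le C\varepsilon/\sqrt g$, $|V'|+\|Q'\|\le C$, and $w'=V\kappa/\cos\chi$ differs from $V\kappa$ by at most $C$. Integration by parts gives
\begin{equation*}
|w(s)-w_j-V(s)K(s)|\le C\ell .
\end{equation*}
By \eqref{eq:K}, for $\varepsilon$ small and $w_0$ large, we get $|w-w_j|\le1/2$. On a completed block we also get
\begin{equation}\label{eq:gain}
w_{j+1}-w_j\ge c\,\varepsilon^3\ell^\alpha .
\end{equation}
Since $\ell^{1-\alpha}\le3g^{\alpha-1/2}$, this implies $\ell\le C\varepsilon^{-3}\int_{w_j}^{w_{j+1}}G^{\alpha-1/2}$. Summing over the completed blocks yields
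\begin{equation*}
s_j\le C\varepsilon^{-3}\int_{w_0}^\infty G^{\alpha-1/2}.
\end{equation*}
The right-hand side tends to zero as $w_0\to\infty$, because \eqref{eq:test} fails. The length of the current block also tends to zero. For large $w_0$, the bounds on $p$ and $V$ are therefore never reached, and every block is completed. The total length $S$ can be made to satisfy $S^{1-\alpha}\le\varepsilon$. If $w_j$ were bounded, so would be $1/\ell$, contradicting \eqref{eq:gain}. Thus $d\to0$ as $s\to S$, and this takes a finite time.

\emph{Step 3: regularity of the bearing.} On a block, \eqref{eq:G} and \eqref{eq:kappa} give $|\chi|\le C\varepsilon h^{1-\alpha}\le C\vartheta$ and
\begin{equation*}
|\chi'|\le\frac Cg\big(|\kappa'|+|\kappa|(1+|w'|)\big)\le C\varepsilon h^{-\alpha}\le C\vartheta/h .
\end{equation*}
So $\hat\eta-\nu$ has size at most $C\vartheta$ and derivative at most $C\vartheta/h$, and $\hat\eta$ satisfies \eqref{eq:nu} as well. It equals $\e_n$ at the ends of every block, so the H\"older bound extends across blocks. Since $Q$ is Lipschitz and $S^{1-\alpha}\le\varepsilon$, we obtain on $[0,S)$
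\begin{equation}\label{eq:holder}
\begin{gathered}
\|\eta(s)-\eta(\tilde s)\|\le C\varepsilon|s-\tilde s|^\alpha,\\
\|\eta-\e_n\|+\|p'-\e_1\|\le C\varepsilon .
\end{gathered}
\end{equation}
Also $\|\eta'\|\le C\sqrt\gamma$. Because $z\sqrt{\gamma(z)}\to0$, a large $w_0$ ensures
\begin{equation}\label{eq:local}
d\,\|\eta'\|\le\varepsilon,\qquad|d'|\le\varepsilon .
\end{equation}

\emph{Step 4: the wall.} Let $y:=p-d\eta$. Then $\eta^\top y'=0$ and $\|y'-\e_1\|\le C\varepsilon$. Denote the first $n-1$ coordinates by a bar. The curve $\bar y$ extends to a bi-Lipschitz map on $[0,S]$. Define $\zeta:=-\bar\eta/\eta_n$ and
\begin{equation*}
P_s(x):=y_n(s)+\zeta(s)^\top(x-\bar y(s)),\qquad x\in\R^{n-1}.
\end{equation*}
At $s=S$, define $\zeta$ by continuity if $\alpha>0$, and as $0$ if $\alpha=0$. Since $y_n'=\zeta^\top\bar y'$,
\begin{equation*}
(P_{\tilde s}-P_s)(\bar y(\tilde s))=\int_s^{\tilde s}(\zeta(\sigma)-\zeta(s))^\top\bar y'(\sigma)\,d\sigma .
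\end{equation*}
By \eqref{eq:holder}, Lemma \ref{lem:whitney} applies on $E:=\bar y([0,S])$. It yields a function $f$ whose graph contains the curve $y$.

Fix $s<S$. We show that $y(s)$ is the only point of this graph within distance $d(s)$ of $p(s)$. Let $Y:=(x,f(x))$ and $\delta:=\|x-\bar y(s)\|$. If $\delta>2d(s)$, then $\|Y-p(s)\|>d(s)$.

Let $\delta\le2d(s)$, which is small for large $w_0$. Then $f(x)$ is a convex combination of values $P_{\tilde s}(x)$ with $|\tilde s-s|\le C\delta$. By \eqref{eq:local}, we have $d\ge d(s)/2$ and $\|\zeta'\|\le C\varepsilon/d(s)$ between $s$ and $\tilde s$. Since $\partial_\sigma P_\sigma(x)=\zeta'(\sigma)^\top(x-\bar y(\sigma))$, it follows that
\begin{equation}\label{eq:flat}
|f(x)-P_s(x)|\le C\varepsilon\delta^2/d(s).
\end{equation}
At the parameter $s$ we have $\eta^\top(Y-y)=\eta_n(f(x)-P_s(x))$. Hence
\begin{align*}
\|Y-p\|^2&=d^2+\|Y-y\|^2-2d\,\eta^\top(Y-y)\\
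&\ge d^2+(1-C\varepsilon)\delta^2 ,
\end{align*}
which proves the claim. Moreover, $p_n-P_s(\bar p)=d/\eta_n\ge d$, so \eqref{eq:flat} shows that $p$ lies above the graph.

Finally, take a smooth bounded domain in $\{x_n>0\}$ that contains a very large half-ball centered at the origin. Replace its flat face by the graph of $f$. The result is a workspace of regularity $\alpha$ in which $d$ is the clearance of $p$ and $\eta$ is its unique bearing. By \eqref{eq:exact}, $(p,v)$ is a colliding solution. Since $f(0)<0$, the workspace contains $\e_n$. It can thus be made to contain any prescribed target, by the choice of origin.

\subsection{Proof of Theorem \ref{thm:margin}}\label{app:margin}
For Item 1), write $d(t):=d(t,q(t))$. As in Lemma \ref{lem:basic}, all active range rates equal $\dot d$ at almost every time. Thus $u=\lambda\xi$, where $\xi$ is a convex combination of active gradients.

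Let $\mathcal K$ be the compact set of accumulation points $q^*$ of $q(t)$, as $t\to T$, that satisfy $d(T,q^*)=0$. Suppose that none of them gives a pinch. By separation, each $q^*\in\mathcal K$ admits a vector whose inner product with every active gradient is at least $2$. Since $\mathcal A$ is compact, the product is at least $1$ for the active gradients at all points near $(T,q^*)$. A partition of unity then gives a smooth compactly supported field $X(q)$, a number $\delta>0$ and a time $t_0<T$ such that
\begin{equation}\label{eq:X}
X(q(t))^\top\xi(t)\ge1\quad\text{if }t\ge t_0\text{ and }d(t)\le\delta .
\end{equation}
At those times $\xi^\top M^{-1}\xi\ge c$. When $d>\delta$, we have instead $|\lambda|\le C(1+\|v\|)$. Set $\Theta(t):=1+\int_{t_0}^t(1+\|v\|^2)$.

We first bound the pulls. On compact subintervals of $[0,T)$, the functions $t\mapsto d_a(t,q(t))$ have uniformly Lipschitz derivatives. Their minimum $d$ is therefore semiconcave. So $\dot d$ has locally bounded variation, and the singular part of its derivative is nonpositive. Let $\ddot d$ be the density of the absolutely continuous part.

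An active $d_a$ touches $d$ from above. Hence, at almost every time, $\ddot d\le\nabla d_a^\top\dot v+C(1+\|v\|^2)$ for all active $a$. Averaging with the weights that define $\xi$ gives
\begin{equation*}
\ddot d\le\lambda\,\xi^\top M^{-1}\xi+C(1+\|v\|^2).
\end{equation*}
By the chain rule for functions of bounded variation, an increment of $(\dot d)_+$ is at most the integral of $\ddot d$ over $\{\dot d>0\}$. On that set $\lambda=-\lambda_-$, and elsewhere $\lambda_-=0$. Since $(\dot d)_+\ge0$, we obtain $\int_{t_0}^t\lambda_-\le C\Theta(t)$.

Next we bound the pushes. By \eqref{eq:EL},
\begin{equation*}
\big|\tfrac{d}{dt}(X^\top Mv)-\lambda X^\top\xi\big|\le C(1+\|v\|^2).
\end{equation*}
Together with \eqref{eq:X} and the bound on $\lambda_-$, this gives
\begin{equation}\label{eq:total}
\int_{t_0}^t|\lambda|\le C\big(\Theta(t)+\|v(t)\|\big).
\end{equation}

Lastly, $|\xi^\top v-\dot d|\le C$ and $\lambda\dot d\le0$, so
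\begin{equation*}
\tfrac{d}{dt}\tfrac12v^\top Mv\le C(1+\|v\|^2)+C|\lambda| .
\end{equation*}
With \eqref{eq:total}, we find $\|v\|^2\le C(\Theta+\|v\|)$, and thus $\|v\|^2\le C\Theta$. Gronwall's lemma bounds $v$, and \eqref{eq:total} then bounds $w$. Hence $d$ stays away from zero and the solution extends beyond $T$, which is a contradiction.

For Item 2), a colliding solution is bounded by Lemma \ref{lem:basic}. We may therefore intersect $\Ob$ with a large closed ball and apply Item 1), with $M=I_n$ and $d_y(p)=\|p-y\|-r$. A pinch would make $r$ a critical value.

Item 3) follows from Item 2) and Lemma \ref{lem:fu}. If $\Ob$ is semialgebraic, so is the set of critical values, by the Tarski--Seidenberg theorem. A semialgebraic null subset of $\R$ is finite.

\subsection{Proof of Theorem \ref{thm:universal}}\label{app:universal}
Sufficiency in Item 1) follows from \eqref{eq:energy}, which holds for any $\Ob$ and any $r$.

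For sufficiency in Item 2), suppose that a solution collides. For this law, set $w:=-\log d$ and $x:=\dot w$. The proof of Lemma \ref{lem:basic} gives $w\to\infty$ and $E:=\int_0^Te^{-w}x\varphi(x)\,dt<\infty$. Define $J_k$ as in Appendix \ref{app:safe}, with $W=1$, and let $T_k:=|J_k|$.

We have $\int_{J_k}x=1$, and the times at which $x<1/(2T_k)$ contribute at most $1/2$. Therefore $E\ge\frac12e^{-k-1}\varphi(1/(2T_k))$. The set of $s\in(0,1)$ with $\log(1+\varphi(1/s))>k+C$ thus has measure at most $2T_k$. Since $\sum T_k<\infty$, the function $\log(1+\varphi(1/s))$ is integrable on $(0,1)$. This is the negation of \eqref{eq:log}.

For necessity, we take $F=0$ and let the robot slide into a horn. Let $\varrho>0$ be $\mathcal C^1$ on $[0,S)$, with $|\varrho'|<1$ and with $\Pi(s):=s^2-\varrho(s)^2$ convex. Define
\begin{equation*}
\eta_\pm:=\varrho'\e_1\pm\sqrt{1-\varrho'^2}\,\e_2,\qquad y_\pm(s):=s\e_1-\varrho\,\eta_\pm ,
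\end{equation*}
and let $\Ob$ be the closure of the two curves $y_\pm$. By convexity,
\begin{multline*}
\|\sigma\e_1-y_\pm(s)\|^2-\varrho(\sigma)^2\\=\Pi(\sigma)-\Pi(s)-(\sigma-s)\Pi'(s)\ge0 .
\end{multline*}
Hence $d_\Ob(s\e_1)=\varrho(s)$. Both $\eta_\pm$ are bearings at $s\e_1$, and their mean is $\varrho'\e_1$.

In Item 1), suppose that $\int_0^{z_0}\sqrt\gamma<\infty$. The solution of $d'=-\varepsilon/\sqrt{\gamma(d)}$ with $d(0)=z_0$ reaches zero at a finite $S$. It satisfies $|d'|\le\varepsilon$ and $d''\le\varepsilon^2c_\gamma/2$, so $\varrho:=r+d$ is admissible for small $\varepsilon$. Along the axis, the averaged law is $\ddot s=-\gamma d'^2\dot s=-\varepsilon^2\dot s$. Any initial speed above $\varepsilon^2S$ leads to a collision.

In Item 2), suppose that \eqref{eq:log} fails. For $x\ge1$, define
\begin{equation*}
H(x):=\frac2x\int_x^{2x}\log(1+\sigma+\varphi(\sigma))\,d\sigma .
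\end{equation*}
This function is $\mathcal C^1$ and unbounded, with $H'>0$ and $\int_1^\infty H/x^2<\infty$. Its inverse $X$ satisfies $X(w)+\varphi(X(w))\le e^{w/2}$. An integration by parts gives $\int^\infty dw/X=\int^\infty dH/x<\infty$. So the solution of $\dot w=X(w)$, started from a large $w_0$, blows up in finite time. Set
\begin{equation*}
V:=\Big(1-2\int_{w_0}^we^{-\sigma}\varphi(X(\sigma))\,d\sigma\Big)^{1/2}\in[\tfrac12,1],
\end{equation*}
and let $\dot s=V$ and $\varrho:=e^{-w}$. Then $\varrho'=-\varrho X/V$, so $|\varrho'|\le2e^{-w_0/2}<1/2$. Since $X/V$ is nondecreasing,
\begin{equation*}
\tfrac12\Pi''=1+(\varrho^2X/V)'\ge1-2\varrho'^2>0 .
\end{equation*}
Thus $\varrho$ is admissible. Finally, $\dot V=\varphi(X)\varrho'$, which is the averaged law \eqref{eq:tau} on the axis. This solution collides.

\end{document}
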